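\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cp}{\ensuremath{(\mathcal{C}_+)}}
\newcommand{\Cs}{\ensuremath{(\mathcal{C})}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bV}{\bm{V}}
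\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}

\begin{document}

\begin{center}
{\Large\bf On the class of norms whose expectations characterize integrable distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf MSC2020 subject classification:} 60E10, 60B10, 62H05, 52A21.

\begin{abstract}
\noindent
The $F$-norm of a nonnegative integrable random vector $(X_1,\dots,X_d)$ is the expected sup-norm of $(x_0,x_1X_1,\dots,x_dX_d)$. It determines the distribution of the vector, and it turns Wasserstein convergence into pointwise convergence. We find, in every dimension, all the norms that can replace the sup-norm in these two results. The condition is the same for both: on no coordinate subspace containing the axis of $x_0$ is the norm a sum of functions of fewer coordinates. Every norm that is differentiable at the basis vectors satisfies it. A second condition, also necessary and sufficient, covers integrable vectors of arbitrary sign.
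\vskip1ex
\noindent
The equivalence is quantitative. Under the first condition, and for nonnegative vectors with a bounded moment of order $r>1$, an error $\eps$ in the expected norm allows a worst-case Wasserstein error of order between $\eps^{2/(d+3)}$ and $1/\log\log(1/\eps)$. The latter order is attained by some norm, and so is the former when $r>(d+3)/(d+1)$.
\vskip1ex
\noindent
On the geometric side, we characterize the diagonally universal convex bodies of Molchanov and Nagel among all origin-symmetric convex bodies.
\end{abstract}

\section{Introduction}

A probability distribution on $\R^d$ can often be encoded by a norm on $\R^{d+1}$. Let $\bX$ be a random vector (rv) with distribution function (df) $F$ and with nonnegative, nonzero and integrable components. \citet{FS19} attach to it the \textit{$F$-norm}
\[
\norm{\bx}_F=E(\max(|x_0|,|x_1|X_1,\dots,|x_d|X_d)).
\]
Building on \citet{FS17}, they prove that this norm determines $F$ (their Theorem~2.2), and that $\norm{\cdot}_{F_n}\to\norm{\cdot}_F$ pointwise exactly when $F_n\to F$ in the Wasserstein metric (their Theorem~3.1). The corresponding convex set is the lift max-zonoid of \citet{MS10}. The support function $E|x_0+\sum_i x_iX_i|$ of the lift zonoid has the same two properties \citep{KM98,Mos02}. Both functions are of the form
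\begin{equation}\label{eq:def}
\norm{\bx}_{F,N}:=E(N(x_0,x_1X_1,\dots,x_dX_d))
\end{equation}
for a fixed seminorm $N$. Not every $N$ will do: with the $L^1$-norm, only the numbers $E|X_i|$ can be recovered. The purpose of this paper is to determine exactly for which $N$ the theorems of Falk and Stupfler hold.

The closest earlier work is that of \citet{MN21}, who study the uniqueness question in a homogeneous form. They show that absolute values of rvs can be recovered when $N$ is an $L^p$-norm with $p>1$, or the support function of a generalized zonoid whose support sets in the coordinate directions are singletons. For these zonoids they also decide when signs can be recovered. This settles the planar case, because every symmetric planar convex body is a zonoid. In higher dimensions the assumption is restrictive; for instance, a polytope is a generalized zonoid only if it is a sum of segments \citep[Section~3.5]{Sch14}. We borrow from \citet{MN21} the use of signed mixed moments of total degree one \citep[see also][Section~2.3]{Ful20}. They reach these moments through the representing measure of the zonoid, which a general norm does not have. We reach them by splitting $N$ into finitely many components whose Mellin transforms always converge.

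In Section~\ref{sec:char} we show that the list of nonzero components of $N$ describes exactly what \eqref{eq:def} retains about $F$. This gives our main result, Theorem~\ref{theo:main}: one necessary and sufficient condition on $N$ for the characterization of nonnegative integrable distributions, and another for that of all integrable distributions. The first holds for every norm that is differentiable at the basis vectors, and the sup-norm is such a norm.

Section~\ref{sec:lim} shows that the same conditions are necessary and sufficient for the equivalence with Wasserstein convergence. We deduce this from an inequality that needs only first moments. Section~\ref{sec:rates} compares the admissible norms on classes of nonnegative rvs with a bounded moment of order $r>1$. The modulus of continuity of the inverse map is never worse than $1/\log\log(1/\eps)$ and never better than $\eps^{2/(d+3)}$. The first bound is attained for every $r>1$, and the second for $r>(d+3)/(d+1)$. The exponent $2/(d+3)$ is known for lift zonoids of compactly supported distributions (\citealp{PKKK25}; \citealp[Theorem~3.2]{LZ26}); what is new here is that no choice of $N$ improves on it. In Section~\ref{sec:geo} we return to the problem of \citet{MN21} and solve it for all origin-symmetric convex bodies.

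\section{The concept of $(F,N)$-norms}\label{sec:char}

\subsection{Definition and basic properties}

Let $d\ge1$ and $I=\{0,\dots,d\}$, and let $\be_0,\dots,\be_d$ be the basis vectors of $\R^{d+1}$. Products, absolute values and exponentials of vectors are taken componentwise. A \textit{base} is a seminorm $N$ on $\R^{d+1}$ with $N(\be_i)>0$ for all $i$. For an integrable rv $\bX$ with df $F$, we call \eqref{eq:def} its \textit{$(F,N)$-norm}. It is always a seminorm, and it is a norm if $N$ is a norm and no $X_i$ vanishes almost surely. We call a function $f$ \textit{homogeneous} if $f(t\bz)=|t|f(\bz)$ for all real $t$. Seminorms are homogeneous and Lipschitz. Lipschitz constants refer to $\norm\cdot_1$.

For a function $f$ on $\R^{d+1}$ and $J\subset S\subset I$, define the \textit{component}
\begin{equation}\label{eq:comp}
f_{S,J}(\bz):=2^{-|S|}\sum_{\bet\in\{-1,1\}^S}\bet^J\sum_{L\subset S}(-1)^{|S\setminus L|}f\Big(\sum_{i\in L}\eta_iz_i\be_i\Big),
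\end{equation}
where $\bet^J=\prod_{i\in J}\eta_i$. It depends only on the coordinates in $S$, and we often omit the others. The same definition applies to functions on $\R^d$. This is the classical anchored decomposition \citep[see][]{KSWW10}, refined by parity. The \textit{spectrum} of $f$ is the finite set
\[
\Sigma(f):=\{(S,J):\ f_{S,J}\not\equiv0\}.
\]

\begin{lemma}\label{lem:comp}
We have $f=\sum_{J\subset S}f_{S,J}$, the sum being over all pairs, and $f_{S,J}(\bz)=\sgn(\bz)^Jf_{S,J}(|\bz|)$. If $f$ is $\ell$-Lipschitz and $S\neq\emptyset$, then
\begin{equation}\label{eq:min}
|f_{S,J}(\bz)|\le2^{|S|}\ell\min_{i\in S}|z_i|.
\end{equation}
If $f$ is homogeneous, so are its components, and $(S,J)\in\Sigma(f)$ implies that $S\ne\emptyset$ and that $|J|$ is even.
\end{lemma}

\begin{proof}
A function of one variable splits as
\[
g(t)=g(0)+\Big[\frac{g(t)+g(-t)}2-g(0)\Big]+\frac{g(t)-g(-t)}2 .
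\]
We obtain $f_{S,J}$ by taking the first term in the variables outside $S$, the second in those of $S\setminus J$, and the third in those of $J$. This proves the two identities. For \eqref{eq:min}, pair the terms $L$ and $L\cup\{i\}$ in \eqref{eq:comp}. A homogeneous function is even and vanishes at $\zero$, which gives the last assertion.
\end{proof}

Let $S\ne\emptyset$, $j=\min S$ and $A=S\setminus\{j\}$. Put
\[
\Omega_S:=\Big\{\bs\in\mathbb{C}^S:\ \sum_{i\in S}s_i=1,\ \operatorname{Re}s_i>0\text{ for all }i\in S\Big\}.
\]
Through the coordinates $(s_i)_{i\in A}$ we regard $\Omega_S$ as a convex open subset of $\mathbb{C}^A$. For a homogeneous Lipschitz function $f$, an integrable rv $\bZ$ in $\R^{d+1}$ and $\bs\in\Omega_S$, set
\[
\M_{S,J}f(\bs):=\int_{\R^A}f_{S,J}(1,e^{\bu})e^{-\ip{\bs}{\bu}}d\bu,\qquad
m^{\bZ}_{S,J}(\bs):=E\Big(\sgn(\bZ)^J\prod_{i\in S}|Z_i|^{s_i}\Big).
\]
Here $\ip{\bs}{\bu}=\sum_{i\in A}s_iu_i$ and $0^{s_i}=0$. If $A=\emptyset$, then $\Omega_S$ is a point and the integral means $f_{S,J}(1)$. The \textit{mixed moment} $m^{\bZ}_{S,J}$ is holomorphic and bounded by $E\norm{\bZ}_\infty$.

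\begin{lemma}\label{lem:mellin}
The function $\M_{S,J}f$ is holomorphic on $\Omega_S$, and it vanishes identically if and only if $f_{S,J}$ does. The function $f^{\bZ}(\bx):=E(f(\bx\bZ))$ is homogeneous and Lipschitz, and
\begin{equation}\label{eq:factor}
\M_{S,J}f^{\bZ}=m^{\bZ}_{S,J}\cdot\M_{S,J}f.
\end{equation}
\end{lemma}

\begin{proof}
For $\bu\in\R^A$ put $u_j=0$ and $\osc(\bu)=\max_{i\in S}u_i-\min_{i\in S}u_i\ge\norm{\bu}_\infty$. If $\bsi\in\Omega_S$ is real, then $\ip{\bsi}{\bu}$ is a weighted mean of the $u_i$, $i\in S$. Hence, if $\sigma_i\ge\kappa>0$ for all $i\in S$,
\begin{equation}\label{eq:osc}
e^{-\ip{\bsi}{\bu}}\min_{i\in S}e^{u_i}\le e^{-\kappa\osc(\bu)},\qquad
e^{-\ip{\bsi}{\bu}}\max_{i\in S}e^{u_i}\le e^{\osc(\bu)}.
\end{equation}
By \eqref{eq:min} and \eqref{eq:osc}, the integral converges absolutely and locally uniformly, so it is holomorphic. If it vanishes identically, uniqueness of Fourier transforms gives $f_{S,J}(1,e^{\bu})=0$ for all $\bu$, and Lemma~\ref{lem:comp} gives $f_{S,J}\equiv0$.

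Homogeneity and the Lipschitz property pass to $f^{\bZ}$ because $\bZ$ is integrable, and \eqref{eq:comp} shows that $(f^{\bZ})_{S,J}(\bx)=E(f_{S,J}(\bx\bZ))$. If $z_i\neq0$ for all $i\in S$, then
\[
f_{S,J}(z_j,e^{\bu}\bz_A)=\sgn(\bz)^J\,|z_j|\,f_{S,J}(1,e^{\bu}|\bz_A/z_j|),
\]
and a translation of $\bu$ yields
\[
\int_{\R^A}f_{S,J}(z_j,e^{\bu}\bz_A)e^{-\ip{\bs}{\bu}}d\bu=\sgn(\bz)^J\prod_{i\in S}|z_i|^{s_i}\,\M_{S,J}f(\bs).
\]
If $z_i=0$ for some $i\in S$, both sides vanish. The same translation bounds the integral of the modulus by a constant times $\norm{\bz}_\infty$, so Fubini's theorem gives \eqref{eq:factor}.
\end{proof}

We can now say precisely how much information an expectation such as \eqref{eq:def} carries.

\begin{theorem}\label{theo:info}
Let $f$ be homogeneous and Lipschitz on $\R^{d+1}$, and let $\bZ,\bZ'$ be integrable rvs. Then $f^{\bZ}=f^{\bZ'}$ if and only if $m^{\bZ}_{S,J}=m^{\bZ'}_{S,J}$ on $\Omega_S$ for every $(S,J)\in\Sigma(f)$.
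\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:comp} and~\ref{lem:mellin} to $f^{\bZ}-f^{\bZ'}$. This function is zero if and only if $(m^{\bZ}_{S,J}-m^{\bZ'}_{S,J})\M_{S,J}f\equiv0$ for all pairs with $S\ne\emptyset$. Since $\Omega_S$ is connected, a product of two holomorphic functions on it is zero only if one of the factors is.
\end{proof}

\subsection{The characterization theorem and examples}

Consider the following conditions on a base $N$.
\begin{itemize}
\item[\Cp] For every $S\ni0$, there is $J\subset S$ with $(S,J)\in\Sigma(N)$.
\item[\Cs] For every $S\ni0$ and every $J\subset S$ of even size, $(S,J)\in\Sigma(N)$.
\end{itemize}
Condition \Cp{} says that, for every $S\ni0$, the restriction of $N$ to the coordinate subspace $\R^S$ is not a sum of functions each of which omits one of the coordinates in $S$. Indeed, such a sum has no component $(S,J)$. Conversely, if all these components vanish, Lemma~\ref{lem:comp} provides such a sum.

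\begin{theorem}\label{theo:main}
Let $N$ be a base on $\R^{d+1}$. The map $F\mapsto\norm\cdot_{F,N}$ is one-to-one
\begin{itemize}
\item[(i)] on the integrable distributions on $[0,\infty)^d$ if and only if \Cp{} holds,
\item[(ii)] on the integrable distributions on $\R^d$ if and only if \Cs{} holds.
\end{itemize}
When the condition fails, so does injectivity on finitely supported distributions with nonzero components.
\end{theorem}

\begin{proof}
Suppose that $\bX$ and $\bY$ give the same function \eqref{eq:def}, and put $\bZ=(1,\bX)$, $\bZ'=(1,\bY)$. Under \Cs, Theorem~\ref{theo:info} gives $m^{\bZ}_{S,J}=m^{\bZ'}_{S,J}$ whenever $0\in S$ and $|J|$ is even. For nonnegative rvs these moments do not depend on $J$, so \Cp{} gives the same conclusion.

Let $g$ be smooth and compactly supported on $\R^d$. Put $f(z_0,\by)=|z_0|g(\by/z_0)$ for $z_0\ne0$, and $f(0,\by)=0$. This function is homogeneous and continuous, and its gradient is bounded on $\{z_0\ne0\}$, so it is Lipschitz. As it vanishes on $\{z_0=0\}$, every pair in its spectrum has $0\in S$. Theorem~\ref{theo:info}, now applied to $f$, gives $E(g(\bX))=f^{\bZ}(\one)=f^{\bZ'}(\one)=E(g(\bY))$. Thus $\bX$ and $\bY$ have the same distribution.

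Conversely, suppose that \Cs{} fails at $(S,J)$. Then $|S|\ge2$, since $N(\be_0)>0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda f:=\sum_{\bet\in\{-1,1\}^S}\bet^J\sum_{\ba\in\{1,2\}^S}(-1)^{\sum_ia_i}f(\bet\ba),
\end{equation}
where the coordinates outside $S$ are set to zero. This functional annihilates each component $f_{L,J'}$ other than $f_{S,J}$. If $L\not\subset S$, the component vanishes on $\R^S$. If $L\subsetneq S$, the sum over $\ba$ is zero. If $L=S$ and $J'\ne J$, the sum over $\bet$ is zero. The $(S,J)$-component of $\bz\mapsto N(\bx\bz)$ is $N_{S,J}(\bx\bz)=0$, so $\Lambda$ annihilates this function for every $\bx$.

Let $\mu$ be the signed measure on $\R^d$ obtained by placing, for each $(\bet,\ba)$, the mass $\bet^J(-1)^{\sum_ia_i}a_0$ at the point $\by$ defined by $(1,\by)=\bet\ba/(\eta_0a_0)$. Then $\Lambda f=\int f(1,\by)\,\mu(d\by)$ for homogeneous $f$. Summing over one $a_i$ with $i\ne0$ shows that $\mu(\R^d)=0$. Moreover $\mu\neq0$, because
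\begin{equation}\label{eq:nonzero}
\Lambda f=2^{|S|}(2^{1/|S|}-1)^{|S|}\quad\text{for}\quad f(\bz)=\sgn(\bz)^J\prod_{i\in S}|z_i|^{1/|S|}.
\end{equation}
The two distributions $\frac12(\delta_{\one}+\mu^\pm/\mu^+(\R^d))$ are therefore distinct and give the same function \eqref{eq:def}. If \Cp{} fails at $S$, all the $N_{S,J}$ vanish. We may then keep only $\bet=\one$ in \eqref{eq:Lambda}, and the same argument produces two distributions on $[0,\infty)^d$.
\end{proof}

The next result often makes it unnecessary to compute components.

\begin{prop}\label{prop:diff}
If a base $N$ is differentiable at $\be_i$, $i\notin S$ and $(S,J)\in\Sigma(N)$, then $(S\cup\{i\},J)\in\Sigma(N)$. In particular, every base that is differentiable at $\be_1,\dots,\be_d$ satisfies \Cp.
\end{prop}

\begin{proof}
For $\bz\in\R^S$ and $t\to\infty$, homogeneity gives $N(\bz\pm t\be_i)=tN(\be_i)\pm\ip{\nabla N(\be_i)}{\bz}+\operatorname{o}(1)$. Hence
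\[
\tfrac12[N(\bz+t\be_i)+N(\bz-t\be_i)]-N(\bz)=tN(\be_i)-N(\bz)+\operatorname{o}(1).
\]
Take the $(S,J)$-component in $\bz$. The constant $tN(\be_i)$ disappears because $S\ne\emptyset$, and we find $N_{S\cup\{i\},J}(\bz+t\be_i)\to-N_{S,J}(\bz)$. For the second assertion, start from $(\{0\},\emptyset)\in\Sigma(N)$ and add one index at a time.
\end{proof}

\begin{exam}[Sup-norm and smooth norms]
The sup-norm is linear near each $\be_i$, so it satisfies \Cp, and we recover Theorem~2.2 of \citet{FS19}. Every norm that is differentiable away from the origin satisfies \Cp{} as well.
\end{exam}

\begin{exam}[Sum of the $k$ largest entries]\label{ex:kyfan}
Let $N(\bz)$ be the sum of the $k$ largest of the $|z_i|$, that is, $N(\bz)=\int_0^\infty\min(k,\#\{i:|z_i|>t\})\,dt$. Only components with $J=\emptyset$ occur, and for $|S|=n\ge2$,
\[
N_{S,\emptyset}(\bz)=\min_{i\in S}|z_i|\sum_{l=0}^n(-1)^{n-l}\binom nl\min(k,l)=(-1)^{n-k}\binom{n-2}{k-1}\min_{i\in S}|z_i|.
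\]
So \Cp{} holds only for $k=1$. For $2\le k\le d$, the $(F,N)$-norm still separates integrable distributions on $(0,\infty)^d$: it determines $m^{(1,\bX)}_{I,\emptyset}$, which is the Laplace transform of $\log\bX$ on an open set.
\end{exam}

\begin{exam}[Euclidean norms]
Let $N(\bz)=(\bz^\top Q\bz)^{1/2}$, with $Q$ positive definite. Then \Cs{} holds if and only if $Q_{0i}\ne0$ for all $i$. If $Q_{0i}=0$, the component with $S=J=\{0,i\}$ vanishes. Otherwise, let $0\in S$, $|S|\ge2$ and $|J|$ be even. On $(0,\infty)^S$, each term of \eqref{eq:comp} is linear or is the square root of a quadratic form that is irreducible over $\R$. The form given by $L=S$ and $\bet=\one$ reappears, up to a factor, only for $L=S$ and $\bet=-\one$, and these two terms have the same sign. The constant $1$ and the square roots of pairwise nonproportional irreducible polynomials are linearly independent over the rational functions. Hence $N_{S,J}\not\equiv0$.
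\end{exam}

\section{Limiting behavior of $(F,N)$-norms}\label{sec:lim}

Let $\bX,\bY$ be integrable rvs with dfs $F,G$. Their Wasserstein distance $d_W(F,G)$ is the infimum of $E\norm{\bX-\bY}_1$ over all couplings. By Kantorovich--Rubinstein duality, it is also the supremum of $E(g(\bX))-E(g(\bY))$ over $1$-Lipschitz functions $g$ \citep[Chapter~6]{Vil09}. We compare it with
\[
\rho_N(F,G):=\sup_{\norm{\bx}_\infty\le1}\big|\norm{\bx}_{F,N}-\norm{\bx}_{G,N}\big|.
\]
The triangle inequality for $N$ gives
\begin{equation}\label{eq:easy}
\rho_N(F,G)\le\max_iN(\be_i)\,d_W(F,G).
\end{equation}
A reverse inequality holds as soon as the map $F\mapsto\norm\cdot_{F,N}$ is one-to-one. Write $\tau_F(T):=\sum_{i=1}^dE(|X_i|-T)_+$.

\begin{theorem}\label{theo:stab}
Assume that the base $N$ satisfies \Cs, or that it satisfies \Cp{} and $\bX,\bY$ are nonnegative. If $E\norm{\bX}_1\le M$, $0<\eps\le e^{-e}$ and $\rho_N(F,G)\le\eps$, then
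\[
d_W(F,G)\le\frac{C}{\log\log(1/\eps)}+2\tau_F(\log(1/\eps)),
\]
where $C$ depends only on $d$, $N$ and $M$.
\end{theorem}

The proof uses two lemmas. From now on $c$ and $C$ are positive constants that may change from line to line, and $\widehat g(\bxi)=\int g(\bu)e^{-\ii\ip{\bxi}{\bu}}d\bu$. In this section, a \textit{pair} is any $(S,J)$ with $0\in S$, $|S|\ge2$, $J\subset S$ and $|J|$ even. Setting $A=S\setminus\{0\}$ and $B=J\setminus\{0\}$ puts the pairs in bijection with all $(A,B)$ such that $B\subset A\subset\{1,\dots,d\}$ and $A\ne\emptyset$. We write
\[
D_{S,J}(\bs):=E\Big(\sgn(\bX)^B\prod_{i\in A}|X_i|^{s_i}\Big)-E\Big(\sgn(\bY)^B\prod_{i\in A}|Y_i|^{s_i}\Big)
\]
for the difference of the mixed moments of $(1,\bX)$ and $(1,\bY)$. In both lemmas we assume that $E\norm{\bX}_1$ and $E\norm{\bY}_1$ are at most $M$, so that $|D_{S,J}|\le2+2M$.

\begin{lemma}\label{lem:small}
If $\rho_N(F,G)\le\eps$, then for each pair and each $\bs\in\Omega_S$ with $\min_{i\in S}\operatorname{Re}s_i\ge\kappa>0$,
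\[
|D_{S,J}(\bs)\,\M_{S,J}N(\bs)|\le C\eps^{\kappa/4},\qquad C=C(d,N,M,\kappa).
\]
\end{lemma}

\begin{proof}
The function $f=\norm\cdot_{F,N}-\norm\cdot_{G,N}$ is $C$-Lipschitz, and $|f(\bx)|\le\eps\norm{\bx}_\infty$. By \eqref{eq:comp}, \eqref{eq:min} and \eqref{eq:osc},
\[
|f_{S,J}(1,e^{\bu})e^{-\ip{\bs}{\bu}}|\le C\min(\eps e^{\osc(\bu)},e^{-\kappa\osc(\bu)})\le C\eps^{\kappa/4}e^{-\kappa\osc(\bu)/2}.
\]
The last step bounds the minimum by the geometric mean with weights $\kappa/4$ and $1-\kappa/4$. Integrate and use \eqref{eq:factor}.
\end{proof}

The second lemma is a smoothing inequality. Band-limited kernels are a standard tool in Wasserstein deconvolution \citep[see][]{DM13}. We multiply such a kernel by a Gaussian factor, because we need exponential moments.

\begin{lemma}\label{lem:smooth}
Fix a real point $\bsi=\bsi^{S,J}\in\Omega_S$ for each pair. Let $R,T\ge1$, and suppose that $|D_{S,J}(\bsi+\ii\bxi)|\le\delta$ for each pair and all $\bxi\in[-2R,2R]^A$. Then
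\[
d_W(F,G)\le C\Big[\frac1R+TR^d\big(\delta+e^{-R^2/2}\big)\Big]+2\tau_F(T)+\big|E\norm{\bX}_1-E\norm{\bY}_1\big|,
\]
where $C$ depends only on $d$, $M$ and the points $\bsi^{S,J}$.
\end{lemma}

\begin{proof}
Let $k$ be the probability density proportional to $(\sin(v/4)/v)^4$. It has a finite first moment, and $\widehat k$ vanishes outside $[-1,1]$. Let $\bV=(V_1,\dots,V_d)$ be independent of $\bX$ and $\bY$, with independent components of density $a_R^{-1}Rk(Rv)e^{-v^2/2}$. The normalizing constant satisfies $a_R\ge a_1>0$. Since $|e^v-1|e^{-v^2/2}\le C|v|$, we have $E|e^{V_1}-1|\le C/R$. Fourier inversion for $k$ gives
\[
\phi(s):=E(e^{sV_1})=\frac1{a_R\sqrt{2\pi}}\int_{-R}^R\widehat k(t/R)\,e^{(s+\ii t)^2/2}\,dt.
\]
For $0\le\sigma\le1$ we thus have $|\phi(\sigma+\ii\xi)|\le C\int_{-R}^Re^{-(\xi+t)^2/2}dt$, and so
\begin{equation}\label{eq:phi}
\int_\R|\phi(\sigma+\ii\xi)|\,d\xi\le CR,\qquad\int_{|\xi|>2R}|\phi(\sigma+\ii\xi)|\,d\xi\le CRe^{-R^2/2}.
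\end{equation}

Let $g$ be $1$-Lipschitz on $\R^d$, with $g(\zero)=0$ and $|g|\le dT$. By Lemma~\ref{lem:comp}, $g$ is the sum of the $g_{A,B}$ with $A\neq\emptyset$, and $|g_{A,B}(\by)|\le CT\min(1,\min_{i\in A}|y_i|)$. By \eqref{eq:osc}, the function $\gamma(\bu)=g_{A,B}(e^{\bu})e^{-\ip{\bsi}{\bu}}$ is bounded and has $L^1$-norm at most $CT$. With $\bs=\bsi+\ii\bxi$, Parseval's identity gives
\[
E\big(g_{A,B}(\by e^{\bV})\big)=\frac{\sgn(\by)^B}{(2\pi)^{|A|}}\int_{\R^A}\widehat\gamma(\bxi)\prod_{i\in A}|y_i|^{s_i}\phi(s_i)\,d\bxi
\]
if $y_i\ne0$ for all $i\in A$. Otherwise both sides are zero. Integrating in $\by$ and using \eqref{eq:phi}, we get
\begin{align*}
\big|E(g_{A,B}(\bX e^{\bV}))-E(g_{A,B}(\bY e^{\bV}))\big|&\le CT\int_{\R^A}|D_{S,J}(\bs)|\prod_{i\in A}|\phi(s_i)|\,d\bxi\\
&\le CTR^d(\delta+e^{-R^2/2}).
\end{align*}
Also $E\norm{\bX e^{\bV}-\bX}_1\le C/R$, and likewise for $\bY$. Summing over the pairs gives
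\[
|E(g(\bX))-E(g(\bY))|\le\Delta:=C\big[1/R+TR^d(\delta+e^{-R^2/2})\big].
\]

Let $\pi_T$ be the coordinatewise projection onto $[-T,T]^d$. By duality, the distributions of $\pi_T\bX$ and $\pi_T\bY$ are at Wasserstein distance at most $\Delta$. Moreover
\[
\tau_F(T)=E\norm{\bX-\pi_T\bX}_1=E\norm{\bX}_1-E\norm{\pi_T\bX}_1,
\]
and similarly for $G$. It follows that $d_W(F,G)\le\tau_F(T)+\Delta+\tau_G(T)$, and that $\tau_G(T)\le\tau_F(T)+\Delta+|E\norm{\bX}_1-E\norm{\bY}_1|$. Combining these two bounds ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stab}]
Taking $\bx=\be_i$ in the definition of $\rho_N$ shows that $|E\norm{\bX}_1-E\norm{\bY}_1|\le C\eps$. Both lemmas therefore apply after enlarging $M$.

Fix a pair and write $D=D_{S,J}$. We may assume that $(S,J)\in\Sigma(N)$, because $D_{S,J}$ does not depend on $J$ for nonnegative rvs. A nonzero holomorphic function cannot vanish at all real points of $\Omega_S$. We can thus choose a real $\bsi$ and $b>0$, depending only on $N$, such that the closed polydisc in $\mathbb{C}^A$ with center $\bsi$ and radius $b$ lies in $\Omega_S$ and contains no zero of $\M_{S,J}N$. By Lemma~\ref{lem:small}, $|D|\le C\eps^\theta$ on this polydisc, for some $\theta>0$. We take the same $b$ and $\theta$ for all pairs.

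Let $\bv\in\R^A$ with $\norm{\bv}_\infty=1$. The function $w\mapsto D(\bsi+\ii w\bv)$ is holomorphic and bounded by $C$ in the strip $|\operatorname{Im}w|<b$, and it is bounded by $C\eps^\theta$ for $|w|<b$. The map $\zeta=\tanh(\pi w/(4b))$ sends the strip conformally onto the unit disc, and $|\zeta|\le1/e$ implies $|w|<b$. Hadamard's three-circle theorem gives
\[
|D(\bsi+\ii w\bv)|\le C\eps^{\theta\min(1,\log(1/|\zeta|))}\le C\eps^{\theta(1-|\zeta|)}.
\]
Put $T=\log(1/\eps)$. Since $1-\tanh t\ge e^{-2t}$ for $t\ge0$, we obtain
\[
|D(\bsi+\ii\bxi)|\le C\exp\big(-\theta Te^{-\pi\norm{\bxi}_\infty/(2b)}\big),\qquad\bxi\in\R^A.
\]
Let $R=b\log(T)/(2\pi)$. If $R<1$, the theorem follows from $d_W(F,G)\le2M$. Otherwise Lemma~\ref{lem:smooth} applies with $\delta=Ce^{-\theta\sqrt T}$. As $T=e^{2\pi R/b}$, we have $TR^d(\delta+e^{-R^2/2})+\eps\le C/R$, and the theorem follows.
\end{proof}

We can now identify all the bases for which Theorem~3.1 of \citet{FS19} holds.

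\begin{cor}\label{cor:wass}
Let $N$ be a base. The equivalence
\[
\norm\cdot_{F_n,N}\to\norm\cdot_{F,N}\text{ pointwise}\quad\Longleftrightarrow\quad d_W(F_n,F)\to0
\]
holds for all integrable distributions $F_n,F$ on $[0,\infty)^d$ if and only if $N$ satisfies \Cp. It holds for all integrable distributions on $\R^d$ if and only if $N$ satisfies \Cs.
\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{theo:main}, by considering constant sequences. The implication from right to left is \eqref{eq:easy}. If the seminorms converge pointwise, their values at the $\be_i$ are bounded. They are then uniformly Lipschitz, so $\rho_N(F_n,F)\to0$. Theorem~\ref{theo:stab} concludes the proof, because $\tau_F(T)\to0$ as $T\to\infty$.
\end{proof}

\section{Best and worst rates of convergence}\label{sec:rates}

We now ask how the choice of the base affects the strength of Corollary~\ref{cor:wass}. For $r>1$, let $\mathcal P_r$ be the set of dfs of nonnegative rvs with $E\norm{\bX}_1^r\le1$, and put
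\[
\omega_{N,r}(\eps):=\sup\{d_W(F,G):\ F,G\in\mathcal P_r,\ \rho_N(F,G)\le\eps\}.
\]
Multiplying both rvs by $a\in(0,1]$ multiplies $d_W$ by $a$ and does not increase $\rho_N$. For lower bounds it therefore suffices to construct rvs with uniformly bounded $r$th moments. Constants may now depend on $d$, $N$ and $r$, and $\asymp$ means that the ratio stays between two such constants for small $\eps$.

\begin{theorem}\label{theo:rates}
Let $r>1$. For every base $N$ satisfying \Cp{} and all small $\eps>0$,
\begin{equation}\label{eq:range}
c\,\eps^{2/(d+3)}\le\omega_{N,r}(\eps)\le\frac C{\log\log(1/\eps)}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] There is a norm $N$, satisfying \Cp{} and not depending on $r$, for which $\omega_{N,r}(\eps)\asymp1/\log\log(1/\eps)$.
\item[(ii)] If $N=\norm\cdot_p$ with $1<p<\infty$, then $\omega_{N,r}(\eps)\asymp1/\log(1/\eps)$.
\item[(iii)] The norm $N(\bz)=E|\sum_i\eta_iz_i|$, where the $\eta_i$ are independent uniform signs, satisfies \Cp. If $r>(d+3)/(d+1)$, then $\omega_{N,r}(\eps)\asymp\eps^{2/(d+3)}$.
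\end{itemize}
\end{theorem}

\begin{proof}[Proof of \eqref{eq:range}]
The upper bound follows from Theorem~\ref{theo:stab}, since $\tau_F(T)\le dT^{1-r}$ on $\mathcal P_r$. For the lower bound, we use the convexity of $N$ to find a frequency that $N$ barely detects.

Let $0<h\le1/4$. Let $\Theta_i$ be the operator that multiplies the $i$th argument of a function by $e^h$, and let $P=\prod_{i=0}^d(\Theta_i-1)^2N$. With $\bsi=\one/(d+1)\in\R^d$ and $\bet\in\{-1,1\}^d$, put $g_{\bet}(\bu)=e^{-\ip{\bsi}{\bu}}P(1,\bet e^{\bu})$. We claim that
\begin{equation}\label{eq:L2}
\int_{\R^d}g_{\bet}(\bu)^2\,d\bu\le Ch^3.
\end{equation}
For $\bw\in\R^{d+1}$ write $\bz(\bw)=(1,\bet)e^{\bw}$. By convexity, the derivative of $N(\bz(\bw))$ in $w_j$ is $e^{w_j}$ times a monotone function of $w_j$, of modulus at most $N(\be_j)$. On $|w_j-a_j|\le3$, this derivative has supremum and total variation at most $Ce^{a_j}$. On $|w_j-a_j|\le2$, the second difference of $N(\bz(\bw))$ with step $h$ in $w_j$ is therefore bounded by $Che^{a_j}$, and its $L^1(dw_j)$-norm is at most $Ch^2e^{a_j}$. These bounds are uniform in the other variables. Now $P(\bz(\bw))$ is a fixed linear combination of translates of this second difference in the other variables. Choosing $j$ with $a_j$ minimal, we get
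\[
\int_{\ba+[-2,2]^{d+1}}P(\bz(\bw))^2\,d\bw\le Ch^3e^{2\min_ja_j},\qquad\ba\in\R^{d+1}.
\]
By homogeneity, $g_{\bet}(w_1-w_0,\dots,w_d-w_0)=e^{-\sum_jw_j/(d+1)}P(\bz(\bw))$. Take $\ba=(0,\bm k)$ with $\bm k\in\mathbb Z^d$, and restrict to $0\le w_0\le1$. Then \eqref{eq:osc} gives
\[
\int_{\bm k+[0,1]^d}g_{\bet}(\bu)^2\,d\bu\le Ch^3e^{-2\norm{\bm k}_\infty/(d+1)},
\]
and summing over $\bm k$ proves \eqref{eq:L2}.

Fix a nonzero smooth function $\psi\ge0$ supported in $[-1/2,1/2]^d$. Put $\psi_1(\bu)=\psi(\bu)e^{\ip{\bsi}{\bu}}$ and $H=\sum_{\bet}|\widehat g_{\bet}|*|\widehat\psi_1|$. By \eqref{eq:L2}, Plancherel's theorem and Young's inequality, $\int H^2\le Ch^3$. Hence there is $\bxi$ with
\[
h\bxi\in[1/d,2/d]^d\quad\text{and}\quad H(\bxi)\le Ch^{(d+3)/2}.
\]
On functions of $\bu\in\R^d$, define $U_0g(\bu)=e^hg(\bu+h\one)$ and $U_ig(\bu)=g(\bu-h\be_i)$ for $1\le i\le d$. Set
\[
\Psi=\prod_{i=0}^d(U_i-1)^2\big[\psi e^{\ii\ip{\bxi}{\cdot}}\big].
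\]
This function is supported in $[-1,1]^d$ and has integral zero. Uniformly in $\bu$,
\[
\Psi(\bu)=\lambda\psi(\bu)e^{\ii\ip{\bxi}{\bu}}+\operatorname{O}(h),\qquad\lambda=\big(e^{\ii h\sum_i\xi_i}-1\big)^2\prod_{i=1}^d\big(e^{-\ii h\xi_i}-1\big)^2,
\]
and $|\lambda|\ge c$. On the function $\bu\mapsto N(1,\bet e^{\bv+\bu})$, the transpose of $U_i$ acts as $\Theta_i$ acts on $N$; for $i=0$ this uses homogeneity. Consequently, by Parseval's identity,
\begin{align*}
\Big|\int N(1,\bet e^{\bv+\bu})\Psi(\bu)\,d\bu\Big|&=e^{\ip{\bsi}{\bv}}\Big|\int g_{\bet}(\bv+\bu)\psi_1(\bu)e^{\ii\ip{\bxi}{\bu}}d\bu\Big|\\
&\le\norm{(1,\bet e^{\bv})}_\infty H(\bxi)
\end{align*}
for all $\bet$ and $\bv$.

Let $\log\bX$ and $\log\bY$ have the densities $2^{-d}\pm c\operatorname{Re}(\Psi/\lambda)$ on $[-1,1]^d$, with $c$ small and independent of $h$. Real multiples of the vectors $(1,\bet e^{\bv})$ are dense in $\R^{d+1}$, so $\rho_N(F,G)\le Ch^{(d+3)/2}$. The function $\by\mapsto h\cos\ip{\bxi}{\log\by}$ is $C$-Lipschitz on $[1/e,e]^d$. For small $h$ it follows that
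\[
d_W(F,G)\ge ch\Big[\int\psi(\bu)\cos^2\ip{\bxi}{\bu}\,d\bu-Ch\Big]\ge ch.
\]
It remains to take for $h$ a small multiple of $\eps^{2/(d+3)}$.
\end{proof}

\begin{proof}[Proof of (i) and (ii)]
For $a>0$, let $\varphi$ be the real even function with Fourier transform $\exp(-2\cosh(\xi/a))$. Moving the contour of the inversion integral to $\operatorname{Im}\xi=\pm a$ gives $|\varphi(u)|\le Ce^{-a|u|}$. The even probability density $q_a$ proportional to $\varphi^2$ thus satisfies
\[
q_a(u)\le Ce^{-2a|u|},\qquad|\widehat q_a(\xi)|=C(\widehat\varphi*\widehat\varphi)(\xi)\le C\exp\big(-e^{|\xi|/(2a)}\big).
\]

For (i), let $U$ have density $q_1$, and take
\[
N(\bz)=E\big(\max(|z_0|,e^U|z_1|,|z_2|,\dots,|z_d|)\big).
\]
By Example~\ref{ex:kyfan} with $k=1$, each $N_{S,\emptyset}(\one)$ with $S\ne\emptyset$ is, up to sign, the expectation of a positive minimum. So \Cp{} holds. For (ii), let $W_0,\dots,W_d$ be independent with the Fr\'echet df $\exp(-t^{-p})$, and put $U=\log W_1$. Max-stability gives the well-known formula
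\begin{equation}\label{eq:frechet}
\norm{\bz}_p=E\big(\max_i|z_i|W_i\big)/\Gamma(1-1/p).
\end{equation}
In both cases $N(\bz)=E(N'(z_0,e^Uz_1,z_2,\dots,z_d))$ for some norm $N'$, and $U$ has a density $p_U(u)\le Ce^{-\beta|u|}$ for some $\beta\in(1,r]$. In case (ii), $|\widehat p_U(\xi)|=|\Gamma(1+\ii\xi/p)|\le Ce^{-c|\xi|}$.

For large $R$, let $\log X_1$ and $\log Y_1$ have the densities $q_r(u)(1\pm\sin Ru)$, and let all other components equal $1$. The $r$th moments are bounded uniformly in $R$. The $1$-Lipschitz function $y_1\sin(R\log y_1)/(2R)$ shows that
\[
d_W(F,G)\ge\frac1R\int e^uq_r(u)\sin^2(Ru)\,du\ge\frac cR.
\]
On the other hand, with $w=2(q_r\sin(R\,\cdot))*p_U$,
\[
\norm{\bx}_{F,N}-\norm{\bx}_{G,N}=\int N'(x_0,e^ux_1,x_2,\dots,x_d)\,w(u)\,du.
\]
We have $|w(u)|\le Ce^{-\beta|u|}$. Fourier inversion also gives $|w|\le C\gamma_R$, where $\gamma_R=\int|\widehat p_U(\xi)\widehat q_r(\xi-R)|\,d\xi$. Choosing $\theta>0$ with $(1-\theta)\beta>1$, we get
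\[
\rho_N(F,G)\le C\int(1+e^u)|w(u)|\,du\le C\gamma_R^\theta.
\]
Splitting the integral at $\xi=R/2$ shows that $\gamma_R\le C\exp(-e^{cR})$ in case (i), and $\gamma_R\le Ce^{-cR}$ in case (ii). Both lower bounds follow, by taking for $R$ a large multiple of $\log\log(1/\eps)$ and of $\log(1/\eps)$ respectively.

It remains to prove the upper bound in (ii). Writing $\min_{i\in S}e^{u_i}$ as the integral of its level sets gives
\[
\int_{\R^A}\min\big(1,\min_{i\in A}e^{u_i}\big)e^{-\ip{\bs}{\bu}}d\bu=\int_0^1\prod_{i\in A}\frac{t^{-s_i}}{s_i}\,dt=\prod_{i\in S}\frac1{s_i}.
\]
Example~\ref{ex:kyfan}, \eqref{eq:factor} and \eqref{eq:frechet} then yield
\[
\M_{S,\emptyset}N(\bs)=\frac{(-1)^{|S|-1}}{\Gamma(1-1/p)}\prod_{i\in S}\frac{\Gamma(1-s_i/p)}{s_i}.
\]
For a fixed real $\bsi\in\Omega_S$ and $\bs=\bsi+\ii\bxi$, the modulus is at least $ce^{-C\norm{\bxi}_\infty}$, by Stirling's formula. In view of Lemma~\ref{lem:small}, we may apply Lemma~\ref{lem:smooth} with $\delta=C\eps^ce^{CR}$. Take for $R$ a small multiple of $\log(1/\eps)$, and $T=R^{1/(r-1)}$. This gives $d_W(F,G)\le C/R$.
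\end{proof}

For (iii) we adapt to unbounded rvs the Fourier approach to lift zonoids, as found in \citet[Section~3]{LZ26}.

\begin{proof}[Proof of (iii)]
We have $\norm{\bx}_{F,N}=E|x_0+\sum_{i\ge1}x_i\eta_iX_i|$, with signs independent of $\bX$. This determines the distribution of each linear form in $\bet\bX$, hence that of $\bX=|\bet\bX|$. So \Cp{} holds by Theorem~\ref{theo:main}, and only the upper bound remains.

Let $F,G\in\mathcal P_r$ with $\rho_N(F,G)\le\eps$. For $k\ge0$, let $\mu_k$ be the difference of the distributions of $2^{-k}\bet\bX$ and $2^{-k}\bet\bY$. For $\bv$ in the Euclidean unit sphere $\mathbb S^{d-1}$ and $t\in\R$,
\begin{equation}\label{eq:ridge}
\Big|\int|\ip{\bv}{\by}-t|\,\mu_k(d\by)\Big|\le\eps(1+|t|).
\end{equation}
Put $\beta=(d+3)/2$, and let $g$ be smooth and supported in $\{\norm{\by}_2\le3\}$. Fourier inversion in polar coordinates gives
\[
g(\by)=c_d\int_{\mathbb S^{d-1}}g_{\bv}(\ip{\bv}{\by})\,d\bv,\qquad\widehat g_{\bv}(\lambda)=|\lambda|^{d-1}\widehat g(\lambda\bv).
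\]
The Fourier transform of $g_{\bv}''$ is $-|\lambda|^{d+1}\widehat g(\lambda\bv)$. We differentiate it twice and note that $|\lambda|^{2(d+1-j)}\le|\lambda|^{d-1}(1+\lambda^2)^\beta$ for $j=0,1,2$. In terms of the Sobolev norm of order $\beta$, Plancherel's theorem then gives
\[
\int_{\mathbb S^{d-1}}\int_\R(1+t^2)^2g_{\bv}''(t)^2\,dt\,d\bv\le C\sum_{|\alpha|\le2}\norm{\by^\alpha g}_{H^\beta}^2\le C\norm g_{H^\beta}^2.
\]
Since $g_{\bv}'$ vanishes at infinity, $g_{\bv}(u)-\frac12\int|u-t|g_{\bv}''(t)\,dt$ is constant in $u$. As $\mu_k(\R^d)=0$, \eqref{eq:ridge} and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:sob}
\Big|\int g\,d\mu_k\Big|\le C\eps\norm g_{H^\beta}.
\end{equation}

Now let $f$ be $1$-Lipschitz with $f(\zero)=0$. Take a smooth partition of unity $1=\sum_{k\ge0}\chi_k(2^{-k}\by)$, with $\chi_0$ supported in $\{\norm{\by}_2\le2\}$ and $\chi_1=\chi_2=\cdots$ supported in $\{1/2\le\norm{\by}_2\le2\}$. The functions $f_k(\by)=2^{-k}f(2^k\by)\chi_k(\by)$ are bounded by $C$ and are $C$-Lipschitz, and $\int f\,d\mu_0=\sum_k2^k\int f_k\,d\mu_k$.

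Mollify $f_k$ at a scale $h\le1/4$. The result has $H^\beta$-norm at most $Ch^{1-\beta}$. It differs from $f_k$ by at most $Ch$, and only on a set of $|\mu_k|$-measure at most $C2^{-kr}$, by Markov's inequality. Hence, by \eqref{eq:sob},
\[
\Big|\int f_k\,d\mu_k\Big|\le C\big(2^{-kr}h+\eps h^{1-\beta}\big).
\]
This also holds for $h>1/4$, because the left-hand side is at most $C2^{-kr}$. The choice $h=(2^{kr}\eps)^{1/\beta}$ gives
\[
\Big|\int f\,d\mu_0\Big|\le C\eps^{1/\beta}\sum_{k\ge0}2^{k-kr(1-1/\beta)},
\]
and the series converges for $r>(d+3)/(d+1)$. Finally, $\by\mapsto|\by|$ is $1$-Lipschitz, so $d_W(F,G)\le\sup_f\int f\,d\mu_0\le C\eps^{2/(d+3)}$.
\end{proof}

\section{Geometry of $(F,N)$-norms}\label{sec:geo}

Seminorms on $\R^{d+1}$ are the support functions $h_K$ of origin-symmetric convex bodies $K$, where a convex body is a nonempty compact convex set. \citet{MN21} call $K$ \textit{diagonally universal} if the transform
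\[
\mu\mapsto\Big(\bx\mapsto\int_{\mathbb S^d}h_K(\bx\bz)\,\mu(d\bz)\Big)
\]
is one-to-one on finite even signed measures. By their Theorem~2.1, this means that the support functions of the bodies generated from $K$ by diagonal maps, Minkowski sums and limits span a dense subspace of the even continuous functions on $\mathbb S^d$. They call $K$ \textit{unconditionally diagonally universal} if the transform is one-to-one on the signed measures invariant under all changes of sign of the coordinates.

\begin{theorem}\label{theo:geo}
An origin-symmetric convex body $K$ in $\R^{d+1}$ is diagonally universal if and only if $(S,J)\in\Sigma(h_K)$ for every $S\ne\emptyset$ and every $J\subset S$ of even size. It is unconditionally diagonally universal if and only if $(S,\emptyset)\in\Sigma(h_K)$ for every $S\ne\emptyset$.
\end{theorem}

\begin{proof}
Let $\mu$ be an even signed measure with vanishing transform. Up to a constant factor and an atom at $\zero$, it is the difference of the distributions of two bounded rvs $\bZ$ and $\bZ'$. Under the first condition, Theorem~\ref{theo:info} shows that their mixed moments agree whenever $|J|$ is even. If $\mu$ is invariant under changes of sign, the moments with $J\ne\emptyset$ agree by symmetry, so the second condition gives the same conclusion. By Theorem~\ref{theo:info} again, $\int f\,d\mu=0$ for every homogeneous Lipschitz $f$. These functions are dense among the even continuous functions on $\mathbb S^d$, so $\mu=0$.

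Conversely, let $(S,J)\notin\Sigma(h_K)$, with $S\ne\emptyset$ and $|J|$ even. On homogeneous functions, the functional \eqref{eq:Lambda} is integration against an even signed measure on $\mathbb S^d$, which is invariant under changes of sign if $J=\emptyset$. This measure is nonzero by \eqref{eq:nonzero}. Its transform vanishes, as in the proof of Theorem~\ref{theo:main}.
\end{proof}

The condition can be read directly on $K$. Let $K_L$ be the orthogonal projection of $K$ onto $\R^L$. By \eqref{eq:comp}, $(S,J)\in\Sigma(h_K)$ means that the Minkowski sum of the bodies $\bet K_L$ with $\bet^J(-1)^{|S\setminus L|}=1$ differs from the sum of those with $\bet^J(-1)^{|S\setminus L|}=-1$. Our last result shows that Theorems~3.2 and~3.6 of \citet{MN21} remain true without their assumption that $K$ is a generalized zonoid.

\begin{cor}
Let $K\ne\{\zero\}$ be an origin-symmetric convex body whose support sets in the directions $\be_0,\dots,\be_d$ are singletons. Then $K$ is unconditionally diagonally universal. It is diagonally universal if and only if, for every nonempty $J\subset I$ of even size,
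\[
\sum_{\bet\in\{-1,1\}^J,\ \bet^J=1}\bet K_J\ \ne\sum_{\bet\in\{-1,1\}^J,\ \bet^J=-1}\bet K_J.
\]
\end{cor}

\begin{proof}
The support set in direction $\be_i$ is the subdifferential of $h_K$ at $\be_i$, so $h_K$ is differentiable there. Also $h_K(\be_i)>0$, since otherwise this support set would be $K$. Thus $h_K$ is a base and every $(\{i\},\emptyset)$ belongs to its spectrum. When $S=J$, the terms with $L\ne J$ cancel in \eqref{eq:comp}, so the displayed condition says that $(J,J)\in\Sigma(h_K)$. Both assertions now follow from Proposition~\ref{prop:diff} and Theorem~\ref{theo:geo}.
\end{proof}

\end{document}
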